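# The Limits of Decomposition Independence for Convex Sets of Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

De Campos and Moral (1995) call $X$ and $Y$ type-3 independent given $Z$ when the joint convex set of probabilities is the combination of a set of functions of $(X,Z)$ and a set of functions of $(Y,Z)$. According to their last theorem, such a set is determined by its two marginals. We find how far this is true, for finitely generated sets on finite spaces. If $Z$ has at most four values, all with positive lower probability, the set is determined. For every larger number of values there are strictly positive counterexamples with $X$ and $Y$ binary. With enough values, two such sets can have the same marginals and give one event upper probabilities arbitrarily close to 0 and to 1. We also settle the Hammersley–Clifford problem for this concept. When the numbers of values are unrestricted, the type-3 independences of a graph force a strictly positive set to factorize over the cliques if and only if every connected component has at most two maximal cliques.

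## 1 INTRODUCTION

A convex set of probabilities describes knowledge that is too weak to single out one distribution (Walley 1991). With many variables, such a set is manageable only if it can be assembled from small pieces. For a single distribution, conditional independence makes this possible in two ways:

- Reconstruction.- If $X$ and $Y$ are independent given $Z$, the marginals on $(X,Z)$ and $(Y,Z)$ determine the joint distribution.
- Factorization.- A strictly positive distribution with all the independences of an undirected graph is a product of functions on the cliques. This is the Hammersley–Clifford theorem (see Lauritzen 1996).

De Campos and Moral (1995) compared five concepts of independence for convex sets. They favoured the strongest, type-3, which asks for a decomposition of the whole set, following Cano et al. (1993) and Shenoy (1994). Their Theorem 9 states that a type-3 set with given marginals must equal a certain product of these marginals. In particular, it asserts the reconstruction property.

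Several other works are close to our subject. Shenoy (1994) develops independence by decomposition in abstract systems in which a factor can be removed from a combination. Whether a factor can be cancelled will be the central question here. Moral and Cano (2002) compare conditional versions of strong independence and examine their semigraphoid properties. Vejnarová (2013) and Vejnarová and Kratochvíl (2017) build multidimensional models by composing marginal sets. Cozman (2000) obtains strong independence on directed graphs from a different Markov condition, based on irrelevance. For single distributions with zeros, Moussouris (1974) showed that factorization can fail on a cycle of length four. We know of no earlier determination of when either of the two properties holds for type-3 independence and strictly positive sets.

Our aim is to give this determination. Section 2 fixes the notation and shows that the formula in Theorem 9 is incorrect, which leaves the question of uniqueness. Section 3 proves uniqueness when $Z$ has at most four values, all with positive lower probability. Section 4 shows that four cannot be replaced by five, and that no approximate uniqueness survives when the number of values is unbounded. Section 5 uses the same construction to characterize the graphs for which factorization holds on all finite spaces.

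## 2 CALCULUS WITH DECOMPOSABLE CONVEX SETS

Variables $X,Y,Z$ take values in finite sets $U,V,W$. By a *convex set* we mean the convex hull, CH, of a non-empty finite set of real functions. Its set of extreme points is denoted by Ext. A convex set is *positive* if all its members are strictly positive everywhere.

The combination of two convex sets is
$$A\otimes B=\mathrm{CH}\{ab: a\in A,\ b\in B\},$$
with pointwise multiplication. This operation is commutative and associative, and it distributes over convex hulls of unions. Every extreme point of $A\otimes B$ is a product of extreme points. We write $a^{\downarrow}$ and $A^{\downarrow}$ for marginals on $W$, obtained by summing out the other variables.

**Definition 1 (Type-3)** *$I_3(X,Y|Z)$ holds under a convex set of probabilities $H$ if $H=A\otimes B$ for some convex sets $A$ on $U\times W$ and $B$ on $V\times W$. We then call $H$ a type-3 solution of the marginal problem $(H^{X,Z},H^{Y,Z})$. Unconditional independence, $I_3(X,Y)$, means $H^{X,Y}=H^X\otimes H^Y$.*

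For such a decomposition,
$$H^{X,Z}=A\otimes B^{\downarrow},\qquad H^{Y,Z}=A^{\downarrow}\otimes B,\qquad H^Z=A^{\downarrow}\otimes B^{\downarrow}.\tag{1}$$

Theorem 9 of De Campos and Moral says that every type-3 solution of $(H_1,H_2)$ equals
$$H_1\odot H_2=\mathrm{CH}\{p_1p_2/p_2^{\downarrow}: p_1\in H_1,\ p_2\in H_2,\ p_1^{\downarrow}=p_2^{\downarrow}\}.$$
This fails even for three completely independent variables.

**Example.-** Let $U=V=W=\{0,1\}$, $r_0=(2/3,1/3)$, $r_1=(1/3,2/3)$ and
$$H=\mathrm{CH}\{r_i(u)r_j(v)r_k(w): i,j,k\in\{0,1\}\}.$$
Its two marginals contain $\frac12\sum_i r_i(u)r_i(w)$ and $\frac12\sum_j r_j(v)r_j(w)$, which are both uniform on $W$. Hence $H^{X,Z}\odot H^{Y,Z}$ contains
$$\tfrac12\sum_{i,j}r_i(u)r_j(v)\,r_i(w)r_j(w).$$
The four functions $r_i(u)r_j(v)$ are linearly independent. In a member of $H$, the coefficient of each is a non-negative combination of $r_0(w)$ and $r_1(w)$, so its value at $w=0$ is at most twice its value at $w=1$. Above, the ratio for $i=j=0$ is four. Thus $H\ne H^{X,Z}\odot H^{Y,Z}$. ∎

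The type-3 solution might still be unique. For this, some positivity is necessary.

**Example.-** With binary variables, let $B$ be generated by three distributions of $(Y,Z)$: the point masses at $(0,0)$ and $(0,1)$, and the uniform distribution on $\{(1,0),(1,1)\}$. Let $A'$ consist of all conditional distributions $a(u|w)$, and $A$ of those that do not depend on $w$. Both $A\otimes B$ and $A'\otimes B$ have marginal $B$ on $(Y,Z)$ and the set of all distributions as marginal on $(X,Z)$. Only the second contains a distribution under which $Y=1$ and $X=Z$ almost surely. ∎

## 3 THE MARGINAL PROBLEM WITH AT MOST FOUR VALUES

In this section $\langle h\rangle=\sum_w h(w)$. If $r$ is a strictly positive probability and $\varphi\not\equiv1$ is strictly positive, then
$$\langle r\varphi\rangle+\langle r/\varphi\rangle>2.\tag{2}$$
So three distinct strictly positive probabilities never form a geometric progression.

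**Definition 2** *A normalized pair $(S,T)$ consists of two positive convex sets on $W$ such that $\langle st\rangle=1$ for all $s\in S$, $t\in T$. A non-empty face $F$ of $T$ is stable if every equality*
$$st=\sum_j\lambda_js_jt_j,\qquad t\in F,\quad s,s_j\in S,\quad t_j\in T,\quad \lambda_j>0,\quad \sum_j\lambda_j=1,$$
*implies that all $t_j$ belong to $F$. A vertex $t^*$ is rigid if $\{t^*\}$ is stable.*

Suppose that $H=A\otimes B$ and that $H^Z$ is positive. By (1), for each $w$ all the numbers $a^{\downarrow}(w)$ and $b^{\downarrow}(w)$ are non-zero and have the same sign. Multiplying both factors by this sign, we may assume that $(A^{\downarrow},B^{\downarrow})$ is a normalized pair.

In a normalized pair, the linear span of $S$ has dimension $\dim S+1$ and is orthogonal to $T-T$. Thus $\dim S+\dim T\le|W|-1$, and
$$|W|\le4\ \Longrightarrow\ \min(\dim S,\dim T)\le1.\tag{3}$$

**Lemma 1** *Let $(S,T)$ be a normalized pair. If $\dim T\le1$, every vertex of $T$ is rigid. If $\dim S\le1$, some vertex of $T$ is rigid.*

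**Proof.-** If $S$ or $T$ is a point, every vertex of $T$ is rigid. Let $T$ be a segment $[t,t']$ and put $\varphi=t'/t-1$. For every $s\in S$,
$$\langle st\varphi\rangle=0,\qquad \langle st'\varphi\rangle=\langle s(t'-t)^2/t\rangle>0.$$
So $t$ is rigid, and by symmetry so is $t'$.

Now let $S$ be a segment. Dividing $S$ by an endpoint and multiplying $T$ by it, we may assume $S=[1,\rho]$ with $\rho\not\equiv1$. Then $\langle t\rangle=\langle t\rho\rangle=1$ on $T$. Since $T$ is stable, there is a minimal stable face $F$.

Call $\varphi$ *separable* if $\langle st\varphi\rangle=L(s)\langle t\varphi\rangle$ on $S\times T$ for some $L>0$. If $\varphi$ is separable and $\min_{t\in F}\langle t\varphi\rangle=0$, the minimizers form a stable face. By minimality, $\langle t\varphi\rangle=0$ on all of $F$. We apply this to two families of functions.

First, every function supported on one level set of $\rho$ is separable. If $\rho(w)=\rho(w')$, take $\varphi=1_w-c1_{w'}$ with $c=\min_{t\in F}t(w)/t(w')$. It follows that $t(w)/t(w')$ is constant on $F$.

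Second, let $c>0$ not be a value of $\rho$, and put $\varphi_c=(\rho-1)/(\rho-c)$. From $\rho\varphi_c=c\varphi_c+\rho-1$ we get $\langle\rho t\varphi_c\rangle=c\langle t\varphi_c\rangle$, so $\varphi_c$ is separable. Let $\rho_1<\dots<\rho_k$ be the values of $\rho$ other than 1. They lie on both sides of 1. If $m_i(t)>0$ is the mass that $t$ gives to $\{\rho=\rho_i\}$, then
$$\langle t\varphi_c\rangle=\sum_{i=1}^k\frac{m_i(t)(\rho_i-1)}{\rho_i-c}=\frac{N_t(c)}{\prod_i(\rho_i-c)}.$$
The non-zero polynomial $N_t$ has degree at most $k-2$, because $\sum_im_i(t)(\rho_i-1)=0$.

Exactly $k-2$ of the intervals $(\rho_i,\rho_{i+1})$ do not contain 1. At the two ends of such an interval, $\langle t\varphi_c\rangle$ tends to infinity with opposite signs, uniformly in $t\in F$. Therefore $\min_{t\in F}\langle t\varphi_c\rangle$ vanishes at some $c$ in the interval, and this $c$ is a root of every $N_t$ with $t\in F$. These polynomials are consequently proportional. Taking residues, so are the vectors $(m_1(t),\dots,m_k(t))$.

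We have shown that the members of $F$ are proportional on $\{\rho\neq1\}$ and proportional on $\{\rho=1\}$. They have sum 1, so $\dim F\le1$. By the first part, a vertex of $F$ is rigid for $(S,F)$. As $F$ is stable, it is rigid for $(S,T)$. ∎

**Lemma 2** *Let $t^*$ be rigid for $(S,T)$, and let $A$ be a convex set on $U\times W$ with $A^{\downarrow}\subseteq S$.*

*a) If $a^{\downarrow}\in S$ and $at^*\in A\otimes T$, then $a\in A$.*

*b) If $a\in\mathrm{Ext}(A)$, then $at^*\in\mathrm{Ext}(A\otimes T)$.*

**Proof.-** Consider any convex combination $at^*=\sum_j\lambda_ja_jt_j$ with $a_j\in A$, $t_j\in T$ and positive weights. Marginalizing and using rigidity gives $t_j=t^*$ for all $j$. Hence $a=\sum_j\lambda_ja_j$, and both statements follow. ∎

**Proposition 1 (Cancellation)** *Let $|W|\le4$, and let $A,A'$ be convex sets on $U\times W$ such that $(A^{\downarrow},T)$ and $(A'^{\downarrow},T)$ are normalized pairs. If $A\otimes T=A'\otimes T$, then $A=A'$.*

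**Proof.-** Put $S=\mathrm{CH}(A^{\downarrow}\cup A'^{\downarrow})$. By (3) and Lemma 1, $T$ has a rigid vertex for $(S,T)$. Lemma 2a gives both inclusions. ∎

Two solutions of the marginal problem may share out $H^Z$ between their factors in different ways. The next lemma deals with this. We say that $T$ *divides* a positive set $R$ if $R=N\otimes T$ for some positive convex set $N$.

**Lemma 3** *Let $|W|\le4$, and let $(S,T)$ and $(S',T')$ be normalized pairs with $S\otimes T=S'\otimes T'$. If $T=[1,\rho]$, then $T$ divides $S'$ or $T'$.*

**Proof.-** We may assume $\rho\not\equiv1$ and, by (3) and symmetry, $\dim T'\le1$. If $T'=\{t'\}$, then $S'=(S/t')\otimes T$. Otherwise rescale $(S',T')$ so that $T'=[1,\rho']$ with $\rho'\not\equiv1$. If $\rho'$ is $\rho$ or $1/\rho$, then $T$ divides $T'$. Assume that it is neither.

Let $R=S\otimes T$. Lemmas 1 and 2b give
$$\mathrm{Ext}(R)=\mathrm{Ext}(S)\cdot\{1,\rho\}=\mathrm{Ext}(S')\cdot\{1,\rho'\}.$$
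So every extreme point of $R$ has a partner in $\mathrm{Ext}(R)$, obtained on multiplying it by $\rho$ or by $1/\rho$.

Take $r\in\mathrm{Ext}(S')$, with partner $r\varphi$, and suppose that $r\varphi\notin\mathrm{Ext}(S')$. Then $r\varphi/\rho'$ is an extreme point of $R$, and its partner is $r/\rho'$ or $r\varphi^2/\rho'$. Accordingly, $R$ contains one of the progressions
$$r/\rho',\ r,\ r\rho'\qquad\text{or}\qquad r\rho',\ r\varphi,\ r\varphi^2/\rho'.$$
Both contradict (2). Thus every point of $\mathrm{Ext}(S')$ has a partner in $\mathrm{Ext}(S')$, and
$$S'=\mathrm{CH}\{r\in\mathrm{Ext}(S'): r\rho\in\mathrm{Ext}(S')\}\otimes T.\qquad∎$$

**Theorem 1** *If $|W|\le4$ and the marginal set of $Z$ is positive, a marginal problem has at most one type-3 solution. The sizes of $U$ and $V$ are arbitrary.*

**Proof.-** Let $H=A\otimes B$ and $H'=A'\otimes B'$ be solutions, with normalized pairs $(S,T)=(A^{\downarrow},B^{\downarrow})$ and $(S',T')=(A'^{\downarrow},B'^{\downarrow})$. It suffices to find a convex set $C$, and positive convex sets $N,N'$ on $W$, such that
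$$A=C\otimes N,\qquad A'=C\otimes N'.\tag{4}$$
Indeed, equality of the $(Y,Z)$-marginals then reads $C^{\downarrow}\otimes N\otimes B=C^{\downarrow}\otimes N'\otimes B'$. Proposition 1 gives $N\otimes B=N'\otimes B'$, and combining with $C$ gives $H=H'$.

By (3), after exchanging $X$ and $Y$ if necessary and rescaling, we may assume that $T=\{1\}$ or $T=[1,\rho]$ with $\rho\not\equiv1$. Equality of the $(X,Z)$-marginals says
$$A\otimes T=A'\otimes T'.\tag{5}$$
If $T'=N\otimes T$ for a positive $N$, cancellation gives $A=A'\otimes N$, and (4) holds. This includes the case $T=\{1\}$. By Lemma 3, the remaining case is $S'=D\otimes[1,\rho]$ for a positive $D$.

Let $t^*$ be rigid for $(S',T')$, and take $a\in\mathrm{Ext}(A')$. By Lemma 2b, $at^*$ is an extreme point of the set (5), so it lies in $A$ or in $A\rho$. Therefore $a\varphi t^*$ belongs to the set (5) for some $\varphi\in\{\rho,1/\rho\}$. In particular, $\langle a^{\downarrow}\varphi t^*\rangle=1$. Write
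$$a^{\downarrow}=(1-x)d_0+xd_1\rho,\qquad d_0,d_1\in D,\quad 0\le x\le1.$$
We have $\langle d_it^*\rangle=\langle d_i\rho t^*\rangle=1$. By (2), $\langle d_1\rho^2t^*\rangle>1$ and $\langle d_0t^*/\rho\rangle>1$. So $\varphi=\rho$ forces $x=0$, and $\varphi=1/\rho$ forces $x=1$. In either case $a^{\downarrow}\varphi\in S'$, and Lemma 2a gives $a\varphi\in A'$.

Every extreme point of $A'$ thus belongs to a pair $\{c,c\rho\}\subseteq A'$. Choose one pair for each extreme point, and let $C$ be the convex hull of the functions $c$. Then $A'=C\otimes T$. Cancelling $T$ in (5) gives $A=C\otimes T'$, which proves (4). ∎

One consequence is the following form of the contraction axiom.

**Corollary 1** *If $|W|\le4$ and $H^Z$ is positive, then $I_3(X,Z)$ and $I_3(X,Y|Z)$ imply $I_3(X,(Y,Z))$.*

**Proof.-** The sets $H$ and $H^X\otimes H^{Y,Z}$ are type-3 solutions of the same problem. ∎

## 4 THE MARGINAL PROBLEM WITH FIVE OR MORE VALUES

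We now construct a normalized pair with no rigid vertex. From here on, probabilities are written as densities with respect to a strictly positive product distribution, which is uniform unless stated otherwise. Expectation under this reference distribution is denoted by $\mathbb E$, and marginalization becomes averaging. The reference distribution can be absorbed into the factors, so no decomposition is affected.

For $w\in\mathbb Z_5$ put $\chi(w)=e^{2\pi iw/5}$. For complex $b,z$ define the real functions
$$t(b)=1+2\,\mathrm{Re}(b\chi),\qquad s(z)=1+2\,\mathrm{Re}(z\chi^2).$$
They are strictly positive when $|b|,|z|<1/2$. Since $\chi^5=1$,
$$s(z)t(b)=1+2\,\mathrm{Re}\big((b+z\bar b)\chi\big)+2\,\mathrm{Re}\big((z+\overline{zb})\chi^2\big).\tag{6}$$
In particular, $\mathbb E[s(z)t(b)]=1$. For $k\in\mathbb Z_8$ let
$$b_k=\tfrac1{10}e^{ik\pi/4},\qquad t_k=t(b_k),\qquad T=\mathrm{CH}\{t_0,\dots,t_7\}.$$
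Thus $T$ is a regular octagon with centre 1. Its linear span is $\mathcal L=\mathrm{span}\{1,\mathrm{Re}\,\chi,\mathrm{Im}\,\chi\}$.

**Lemma 4** *For every $k$:*

*a) There are $s_k^{\pm}=s(z_\pm)$ with $|z_\pm|<0.49$ such that*
$$t_k=\tfrac12\big(s_k^+t_{k+1}+s_k^-t_{k-1}\big).\tag{7}$$

*b) If $\varphi t_{k+1}\in\mathcal L$ and $\varphi t_{k-1}\in\mathcal L$, then $\varphi$ is constant.*

**Proof.-** a) Put $\xi=10b_k$. By (6), equality (7) is equivalent to
$$z_+e^{-i\pi/4}+z_-e^{i\pi/4}=(2-\sqrt2)\xi^2,\qquad z_++z_-=-\overline{z_+b_{k+1}+z_-b_{k-1}}.$$
For any complex $m$, the first equation is solved by
$$z_\pm=\pm i(\sqrt2-1)\xi^2+(1\mp i)m.$$
The second then becomes $m=-\frac12\overline{(z_+b_{k+1}+z_-b_{k-1})}$. If $|m|\le1/20$, then $|z_\pm|\le\sqrt2-1+\sqrt2/20<0.49$. So the right-hand side maps the disc $|m|\le1/20$ into itself. Its Lipschitz constant is at most $\sqrt2/10$, and it has a fixed point.

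b) Write $h_\pm=\varphi t_{k\pm1}$, so that $h_+t_{k-1}=h_-t_{k+1}$. After multiplication by $\chi$, each of these four functions is a polynomial in $\chi$ of degree at most two. The two products agree at five points, so they agree as polynomials.

The polynomial associated with $t_j$ is $b_j\zeta^2+\zeta+\bar b_j$. Its roots are $y/b_j$, where $y$ runs over the two negative roots of $y^2+y+1/100$. The polynomials for $j=k+1$ and $j=k-1$ therefore have their roots on different rays, and are coprime. It follows that $h_+$ is a constant multiple of $t_{k+1}$. ∎

**Theorem 2** *For every $W$ with $|W|\ge5$, and with $X,Y$ binary, there is a marginal problem with a continuum of positive type-3 solutions. One of them satisfies $I_3(X,Z)$ and $I_3(X,Y|Z)$ but not $I_3(X,(Y,Z))$. Hence the bound four is optimal in both Theorem 1 and Corollary 1.*

**Proof.-** We take $W=\mathbb Z_5$. For a larger $W$, compose all functions with a surjection onto $\mathbb Z_5$, and use a strictly positive reference distribution whose image is uniform.

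Let $S=\{s(z):z\in\Pi\}$, where $\Pi$ is a convex polygon that contains the disc $|z|\le0.49$ and lies in the disc $|z|<1/2$. Put $R=S\otimes T$.

We claim that each $t_k$ is an interior point of the cone generated by $R$ in $\mathbb R^5$. Otherwise there is $\varphi\ne0$ with $\mathbb E[\varphi r]\ge0$ on $R$ and $\mathbb E[\varphi t_k]=0$. By (7), $\mathbb E[\varphi s_k^\pm t_{k\pm1}]=0$. Since $s_k^\pm$ lies in the relative interior of $S$, we obtain $\mathbb E[\varphi s\,t_{k\pm1}]=0$ for all $s\in S$. So $\varphi t_{k\pm1}$ is orthogonal to $1,\chi^2,\bar\chi^2$. That is, it belongs to $\mathcal L$ and has mean zero. Lemma 4b now gives $\varphi=0$, a contradiction.

Let $X$ take the values $\sigma=\pm1$. Put
$$J=\mathrm{CH}\{1+\sigma/2,\ 1-\sigma/2\},\qquad f=\mathrm{Re}\,\chi,\qquad a_\eta=1+\eta\sigma f.$$
For all sufficiently small $\eta\ge0$, the functions $t_k(1\pm2\eta f)$ belong to the cone generated by $R$. Moreover,
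$$a_\eta t_k=\tfrac12t_k(1+2\eta f)(1+\sigma/2)+\tfrac12t_k(1-2\eta f)(1-\sigma/2).$$
This function has mean 1, so it lies in $J\otimes R$.

Take two distinct strictly positive densities $q_0,q_1$ for $Y$, and define
$$A_\eta=\mathrm{CH}\big((J\otimes S)\cup\{a_\eta\}\big),\qquad B=\mathrm{CH}\big(q_0T\cup\{q_1\}\big),\qquad H_\eta=A_\eta\otimes B.$$
Then $A_\eta^{\downarrow}=S$ and $B^{\downarrow}=T$. So $H_\eta$ is a positive set of probabilities, and its marginals
$$H_\eta^{X,Z}=J\otimes R,\qquad H_\eta^{Y,Z}=S\otimes B$$
do not depend on $\eta$. In particular, $I_3(X,Z)$ holds.

The members of $H_\eta$ with $Y$-marginal $q_1$ form the face $q_1A_\eta$. The functional $a\mapsto\mathbb E[\sigma fa]$ is zero on $J\otimes S$ and equals $\eta/2$ at $a_\eta$. The sets $H_\eta$ are therefore distinct. For $\eta>0$, the density $q_1a_\eta$ is an extreme point of $H_\eta$ under which $X$ and $Z$ are dependent. This excludes $I_3(X,(Y,Z))$. ∎

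To amplify this effect we attach a coin $\sigma=\pm1$ to the variable $w$. The set $K$ below always gives the coin a fixed positive bias. After combination with $T$, however, it contains every member of $T$ together with an independent fair coin.

**Proposition 2** *There are $\delta>0$ and a positive convex set $K$ of functions of $(w,\sigma)\in\mathbb Z_5\times\{\pm1\}$, containing $1+\delta\sigma$, such that:*

1. *$\mathbb E[\kappa t]=1$ for all $\kappa\in K$, $t\in T$.*
2. *$T\subseteq K\otimes T$.*
3. *$\mathbb E[\sigma\kappa]=\delta$ and $\mathbb E[\sigma\kappa t]\ge0$ for all $\kappa\in K$, $t\in T$.*

**Proof.-** Let $\ell_k$ be the linear functional on $\mathcal L$ given by $\ell_k(t(b))=1-\mathrm{Re}(b/b_k)$. It is non-negative on $T$, with $\ell_k(t_k)=0$ and $\ell_k(1)=1$. There is a function $\mu_k$ on $\mathbb Z_5$ such that
$$\mathbb E[\mu_kh/t_{k+1}]=\ell_{k+1}(h),\qquad \mathbb E[\mu_kh/t_{k-1}]=-\ell_{k-1}(h)\qquad(h\in\mathcal L).$$
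Indeed, these conditions prescribe a linear functional on each of the spaces $\mathcal L/t_{k+1}$ and $\mathcal L/t_{k-1}$. By Lemma 4b the spaces meet only in the constants, where both functionals vanish.

Define
$$\kappa_k^\pm=s_k^\pm\pm\delta\sigma\mu_k/t_{k\pm1}.$$
Let $K$ be generated by these sixteen functions and $1+\delta\sigma$, with $\delta$ small enough to make them all strictly positive. Property 1 follows from (6). By (7), $\frac12(\kappa_k^+t_{k+1}+\kappa_k^-t_{k-1})=t_k$, which gives property 2. Finally, $\mathbb E[\sigma\kappa_k^\pm t]=\delta\ell_{k\pm1}(t)$ and $\mathbb E[\sigma(1+\delta\sigma)t]=\delta$, which gives property 3. ∎

We write $K_i,T_i$ for copies of $K,T$ on separate coordinates $(w_i,\sigma_i)$.

**Theorem 3** *For every $\varepsilon\in(0,1)$ there are two positive type-3 solutions $H,H'$ of one marginal problem, with $X,Y$ binary and $|W|$ bounded by a polynomial in $1/\varepsilon$, such that*
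$$\max_{P\in H}P(X=1,Y=1)<\varepsilon,\qquad \max_{P\in H'}P(X=1,Y=1)>1-\varepsilon.$$

**Proof.-** Put $\eta=\varepsilon/4$ and $n=\lceil8\delta^{-2}\ln(1/\eta)\rceil$. Let $Z=(w_1,\dots,w_n)$, so that $|W|=5^n$. For the moment, use the vector $(\sigma_1,\dots,\sigma_n)$ in place of $X$. Let $q_0$ and $q_1$ give probabilities $\eta$ and $1-\eta$ to $Y=1$, and set
$$A=\bigotimes_{i=1}^nK_i,\qquad A'=\mathrm{CH}(A\cup\{1\}),\qquad B=\mathrm{CH}\Big(q_0\bigotimes_{i=1}^nT_i\ \cup\{q_1\}\Big).$$
We have $B^{\downarrow}=\bigotimes_iT_i$, so property 2 gives $A\otimes B^{\downarrow}=A'\otimes B^{\downarrow}$. Also $A^{\downarrow}=A'^{\downarrow}$, since $\prod_i(1+\delta\sigma_i)\in A$ has marginal 1. By (1), the positive sets of probabilities $A\otimes B$ and $A'\otimes B$ have the same two marginals.

Now generate $X$ from the coins and then discard them. Let $X=1$ with probability $1-\eta$ if $\sum_i\sigma_i\le n\delta/2$, and with probability $\eta$ otherwise. This linear operation acts on the first factor only. It preserves positivity, type-3 independence and equality of the marginals. Call the resulting sets $H$ and $H'$.

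A generator of $A\otimes B$ containing $q_0$ gives probability $\eta$ to $Y=1$. Under a generator $q_1\prod_i\kappa_i$, the coins are independent with mean $\delta$. Hoeffding's (1963) inequality bounds the probability of $\sum_i\sigma_i\le n\delta/2$ by $e^{-n\delta^2/8}\le\eta$, so $P(X=1)\le2\eta$. The first maximum is thus at most $2\eta$.

Under $q_1\in A'\otimes B$, the coins are fair and independent of each other and of $Y$. The same inequality gives $P(X=1,Y=1)\ge(1-\eta)^3>1-\varepsilon$. ∎

## 5 CONDITIONAL INDEPENDENCE AND FACTORIZATION

Let $G$ be a finite undirected graph with one finite-valued variable at each vertex.

**Definition 3** *A convex set of probabilities $H$ is type-3 Markov for $G$ if, for every partition $(N_1,N_2,N_0)$ of the vertices with no edge between $N_1$ and $N_2$, it is the combination of a convex set on the variables in $N_1\cup N_0$ and one on the variables in $N_2\cup N_0$. Empty parts are allowed. The set $H$ factorizes over $G$ if it is a combination of convex sets, one on each maximal clique.*

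By marginalization, the Markov condition gives a type-3 independence for every separation in $G$. Factorization implies the Markov condition. We shall see that the converse fails even on trees.

In this section combination is written by juxtaposition. A *block* is a combination of some of the sets $K_i$ and $T_i$, each used at most once. By Proposition 2, a block is a positive set of densities, and
$$\{1\}\subseteq T_i\subseteq K_iT_i.\tag{8}$$
For every member $p$ of a block,
$$\mathbb E[\sigma_ip]\ \begin{cases}=0&\text{if $K_i$ is absent,}\\=\delta&\text{if $K_i$ is present and $T_i$ is absent,}\\\ge0&\text{if both are present.}\end{cases}\tag{9}$$

We also use *labels*, which are linearly independent, strictly positive densities $q_x$ on additional coordinates. Suppose that $H=\mathrm{CH}(\bigcup_xq_xR_x)$, where each $R_x$ is a convex set of densities on the remaining coordinates. Then $q_xR_x$ is a face of $H$. It consists of the members whose marginal on the additional coordinates is $q_x$.

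**Proposition 3** *There is a positive set which is type-3 Markov for the path $X_1-X_2-X_3-X_4$ and is not a combination of convex sets involving at most two variables each.*

**Proof.-** The variables will be tuples of coordinates. A *sign on an edge* is the product of two coordinates with values $\pm1$, one at each end of the edge. Different signs use different coordinates. Place a sign $\alpha$ on the edge $12$, a sign $\beta$ on $34$, and signs $\sigma_1,\dots,\sigma_4$ on $23$. Include $w_1,w_2$ in $X_2$ and $w_3,w_4$ in $X_3$.

With $q_0(\tau)=1-\tau/2$ and $q_1(\tau)=1+\tau/2$, define
$$P_0=q_0(\alpha)T_1,\quad P_1=q_1(\alpha)T_2,\qquad Q_0=q_0(\beta)T_3,\quad Q_1=q_1(\beta)T_4,$$
$$M_0=\mathrm{CH}(K_1K_4\cup K_2K_3),\qquad M_1=\mathrm{CH}(M_0\cup\{1\}).$$
The sets $P_x$, $M_x$ and $Q_x$ live on the edges $12$, $23$ and $34$, respectively. If $x\ne y$, then (8) gives $P_xM_0Q_y=P_xM_1Q_y$. So $P_xM_xQ_y=P_xM_yQ_y$ for all $x,y$, and we can define
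$$H=\mathrm{CH}(P_0M_0\cup P_1M_1)\ \mathrm{CH}(Q_0\cup Q_1)=\mathrm{CH}(P_0\cup P_1)\ \mathrm{CH}(M_0Q_0\cup M_1Q_1).$$
These two decompositions cover all the non-trivial partitions in Definition 3.

The sets $P_0M_0Q_0$ and $P_1M_1Q_1$ are faces of $H$. By (9),
$$\mathbb E[(\sigma_2+\sigma_4)p]=\delta\quad\text{for all }p\in P_0M_0Q_0.\tag{10}$$
Let $p^0$ be an extreme point of this face. In the other face, $\mathbb E[(\sigma_1+\sigma_3)p]$ equals $\delta$ on $P_1M_0Q_1$ and 0 on $P_1Q_1$. Hence $P_1Q_1$ is a face of $H$ too. Let $p^1$ be one of its extreme points.

Suppose that $H=\bigotimes_{j<k}F_{jk}$, with $F_{jk}$ on $(X_j,X_k)$. Then $p^x=\prod_{j<k}f^x_{jk}$ for some $f^x_{jk}\in F_{jk}$, and $H$ contains
$$p=f^1_{23}\prod_{jk\ne23}f^0_{jk}.$$
As $H$ is positive, we may replace these functions by their absolute values when computing $p^0,p^1,p$. In a positive product of functions of pairs, cross ratios determine each function up to factors depending on one variable. From the forms of $p^0$ and $p^1$ we obtain
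$$p=q_0(\alpha)q_0(\beta)\prod_{j=1}^4g_j(x_j),\qquad g_j>0.$$

Reversing both coordinates of a sign on the edge $j,j+1$ leaves $\alpha$, $\beta$ and every member of $H$ unchanged. It therefore leaves $g_jg_{j+1}$ unchanged. So it multiplies $g_j$ by a positive constant, and this constant is 1 because two reversals give the identity. The same holds for $g_{j+1}$.

It follows that $p=q_0(\alpha)q_0(\beta)g(w_1,\dots,w_4)$. Its label places $p$ in $P_0M_0Q_0$, but all its coins are fair. This contradicts (10). ∎

**Proposition 4** *There is a positive set which is type-3 Markov for the star with centre $Z$ and leaves $X_1,X_2,X_3$, and does not factorize over it.*

**Proof.-** Let $Z=(w_1,\dots,w_8)$, $X_1=(\sigma_1,\dots,\sigma_4)$ and $X_2=(\sigma_5,\dots,\sigma_8)$. Let $X_3$ have three values and carry labels $q_0,q_1,q_2$. Define
$$A=\mathrm{CH}(K_1T_7\cup K_2K_3T_7\cup K_2K_4T_8),\qquad A^+=\mathrm{CH}(A\cup\{1\}),$$
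$$B=\mathrm{CH}(K_5T_3\cup K_6K_8T_3\cup K_6K_7T_4),\qquad B^+=\mathrm{CH}(B\cup\{1\}),$$
$$C_0=q_0T_2T_6,\qquad C_1=q_1T_1,\qquad C_2=q_2T_5.$$
The three rows live on $(X_1,Z)$, $(X_2,Z)$ and $(X_3,Z)$, respectively. We have
$$A^+C_1=AC_1,\qquad B^+C_2=BC_2,\qquad A^+BC_0=ABC_0=AB^+C_0.\tag{11}$$
The first two equalities follow from (8), using the blocks $K_1T_7$ and $K_5T_3$. For the third, each block of $B$ contains $T_3$ or $T_4$, and $C_0$ contains $T_2$. By (8), their combination can only grow when it is combined with $K_2K_3T_7$ or $K_2K_4T_8$, respectively. The last equality follows in the same way, from $T_6$ and $T_7$ or $T_8$.

Put
$$H=\mathrm{CH}(A^+B\cup AB^+)\ \mathrm{CH}(C_0\cup C_1\cup C_2).$$
By (11), its faces with labels $q_0,q_1,q_2$ are $ABC_0$, $AB^+C_1$ and $A^+BC_2$, and
$$H=A^+\,\mathrm{CH}(BC_0\cup B^+C_1\cup B^+C_2)=B^+\,\mathrm{CH}(AC_0\cup A^+C_1\cup A^+C_2).$$
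So each leaf is type-3 independent of the other two given $Z$, and $H$ is type-3 Markov.

Each of the nine blocks generating $ABC_0$ contains some $K_i$ without $T_i$. This is clear if $K_1$ or $K_5$ occurs. In the other four cases, such an index $i$ is given by the table:

| | $K_6K_8T_3$ | $K_6K_7T_4$ |
|---|---|---|
| $K_2K_3T_7$ | 8 | 3 |
| $K_2K_4T_8$ | 4 | 7 |

Hence, by (9),
$$\sum_{i=1}^8\mathbb E[\sigma_ip]\ge\delta\quad\text{for all }p\in ABC_0.\tag{12}$$

In the face $A^+BC_2$, the functional $\mathbb E[(\sigma_1+\sigma_2)p]$ equals $\delta$ on $ABC_2$ and 0 on $BC_2$. So $BC_2$ is a face, and $H$ has an extreme point $p^1$ that does not depend on $x_1$. Likewise, $AC_1$ is a face and supplies an extreme point $p^2$ that does not depend on $x_2$. Let $p^3$ be an extreme point of $ABC_0$.

Suppose that $H=F_1F_2F_3$, with $F_k$ on $(X_k,Z)$, and write $p^j=f_1^jf_2^jf_3^j$ with $f_k^j\in F_k$. None of these functions has a zero. Therefore $f_1^1$ and $f_2^2$ depend on $z$ alone, and $f_3^3$ is $q_0(x_3)$ times a function of $z$. The member $f_1^1f_2^2f_3^3$ of $H$ has label $q_0$ and fair coins. This contradicts (12). ∎

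**Theorem 4** *For a finite undirected graph $G$, the following conditions are equivalent:*

1. *For all finite sets of values, every convex set of probabilities that is type-3 Markov for $G$ factorizes over $G$.*
2. *The same holds for every positive convex set of probabilities.*
3. *Every connected component of $G$ has at most two maximal cliques.*

**Proof.-** Clearly 1 implies 2.

Assume 3, and let $H$ be type-3 Markov. Taking $N_0=\emptyset$ shows that $H$ is the combination of its marginal on one component and its marginal on the others. Both marginals are type-3 Markov for their subgraphs: put the discarded vertices in $N_1$ and sum them out. By induction we may assume that $G$ is connected. With one maximal clique there is nothing to prove. With two, $L_1$ and $L_2$, the partition $(L_1\setminus L_2,\ L_2\setminus L_1,\ L_1\cap L_2)$ gives the factorization. This proves 1.

Assume 2. We first show that $G$ has no induced subgraph that is a path on four vertices, a cycle on four vertices, or a star with three leaves. Each of these graphs has a positive counterexample, by Propositions 3 and 4. The set in Proposition 3 also serves for the cycle, which has fewer separations than the path and whose maximal cliques are pairs.

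A counterexample on an induced subgraph extends to $G$ on adding independent uniform variables at the other vertices. The extension is positive and type-3 Markov for $G$. If it factorized, fixing the values of the added variables would factorize the original set. So the three induced subgraphs are excluded.

The next step is a classical observation of Wolk (1965). A connected graph with no induced path or cycle on four vertices has a vertex adjacent to all the others. To see this, take $v$ of maximum degree. If the claim fails for $v$, there is an induced path $v-u-x$. Since $\deg u\le\deg v$, some neighbour $y\ne u$ of $v$ is not adjacent to $u$. Then $y,v,u,x$ induce a path or a cycle.

In a component of $G$, let $L$ be the non-empty set of vertices adjacent to all the others. If $L$ is the whole component, there is one maximal clique. Otherwise the remainder is disconnected, since the observation would produce another member of $L$ if it were connected. The remainder has no three pairwise non-adjacent vertices, as these would form a star with a vertex of $L$. It therefore consists of exactly two complete components, and there are two maximal cliques. This proves 3. ∎

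## 6 CONCLUSIONS

We have determined the reach of type-3 conditional independence in two tasks. In the marginal problem with a positive marginal for $Z$, it guarantees uniqueness exactly when $Z$ has at most four values. The same bound is exact for contraction in the form of Corollary 1. With more values, positive solutions of one problem can disagree almost completely on an upper probability. For graphs with unrestricted finite sets of values, it guarantees factorization only when each component has at most two maximal cliques, where the factorization is already contained in the definition.

All the counterexamples of Sections 4 and 5 come from identity (7). It allows a point to be added to one factor without changing the combination, so that the point is invisible in some parts of a model and visible in others. A factorization intended for local computation must therefore, in general, be assumed for the whole set, since it does not follow from the separate type-3 statements.

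The sets in Section 5 use variables with many values. We have not determined the least number of values for which factorization fails on a tree.
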